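# A Direct Proof of No-Regret Convergence in Min-Max Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goktas, Zhao, and Greenwald showed that if the first player in a repeated min-max Stackelberg game has regret at most $\varepsilon$ against a best-responding opponent, then their average strategy, with a best response to it, is an $(\varepsilon,0)$-Stackelberg equilibrium. Their proof imports a theorem on the convexity of the value function of a constrained program. We prove the result at full strength by two applications of Jensen's inequality, with no duality, constraint qualification, or differentiability. The key observation is that a best response to the average strategy is feasible in every round. The same observation shows that the theorem's convexity assumption prevents the constraints from depending on the first player. We also give a self-contained proof, along classical lines, of the companion theorem on Lagrangian regret. Finally, we adapt our argument to Fisher markets, where the constraints do depend on the first player.

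## 1 Introduction

Many problems in robust optimization, machine learning, and economics are **min-max Stackelberg games** [7], i.e., problems of the form
$$\min_{\mathbf x\in X}\ \max_{\mathbf y\in Y:\ \mathbf g(\mathbf x,\mathbf y)\ge \mathbf 0} f(\mathbf x,\mathbf y).$$
An outer player commits to $\mathbf x$, and an inner player replies with a feasible $\mathbf y$. The inner maximum, as a function of $\mathbf x$, is the outer player's **value function** $V$.

Goktas, Zhao, and Greenwald [10] prove two main theorems about repeated play of these games. In the **asymmetric** setting, the outer player learns and the inner player best responds. Their Theorem 3.1 says that low regret then yields an approximate Stackelberg equilibrium. In the **symmetric** setting, both players learn on a Lagrangian with fixed multipliers. Their Theorem 3.4 says that low regret then yields an approximate saddle point of that Lagrangian.

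The work in the first theorem lies in comparing maxima over feasible sets indexed by different outer strategies. In [10], it is done by citing a proposition of [7] which states that $V$ is convex. The standard route to that proposition, under the assumptions of [10], has three steps:

1. Express $V$ as an infimum over multipliers, using Slater's condition and strong duality.
2. Check that the dual objective is jointly convex in the multipliers and the outer strategy.
3. Apply the theorem that partial minimization preserves convexity [1].

In this paper, we replace all three steps with a single instance of Jensen's inequality, which places all the multiplier weight on one round. In summary:

- We prove the asymmetric theorem directly from the definitions, with the same bound and fewer hypotheses. This is our main contribution.
- We show that the assumptions of [10] force the constraints to be independent of the outer strategy, and that the theorem fails for general affine constraints.
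- We prove the symmetric theorem in one display, avoiding an invalid step in the published proof. This argument is classical, and we claim no improvement on its classical form.
- We extend the asymmetric argument to Fisher markets with homogeneous utilities.

The results of [10] on tracking equilibria in time-varying games are separate, and we do not treat them.

**Related Work.** The closest argument to ours is that of Fiacco and Kyparisis [4], who prove convexity of a value function by decomposing a feasible point at an averaged parameter into feasible points at the original parameters. They assume that such a decomposition exists and that the objective is jointly convex. We derive the required feasibility from the hypothesis of [10], and need convexity of the objective only in $\mathbf x$.

Goktas and Greenwald [8] point out that a multiplier times a constraint need not be jointly convex. The revised arXiv version of [7], and later work with Prakash [9], take convexity of $V$ as a hypothesis and offer other sufficient conditions for it. Tsaknakis, Hong, and Zhang [12] show that $V$ can be non-convex, and the game NP-hard to solve, even with linear constraints. Our Proposition 3.2 is elementary and may be folklore, but we have not seen it applied to these games.

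Adding two players' regrets to bound a saddle point residual goes back to Freund and Schapire [5]. See Hazan [11] for the convex-concave case.

## 2 Mathematical Preliminaries

**Notation.** We write $[T]=\{1,\dots,T\}$ and $\mathbb R_+=[0,\infty)$. Vector inequalities hold coordinatewise. The average of $\mathbf z^{(1)},\dots,\mathbf z^{(T)}$ is $\bar{\mathbf z}=\frac1T\sum_t\mathbf z^{(t)}$. By Jensen's inequality we mean its finite form: $h(\bar{\mathbf z})\le\frac1T\sum_t h(\mathbf z^{(t)})$ for convex $h$.

**Game Definitions.** A game $(X,Y,f,\mathbf g)$ consists of non-empty compact sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, and continuous functions $f,g_1,\dots,g_K:X\times Y\to\mathbb R$. Let
$$Z(\mathbf x)=\{\mathbf y\in Y:\mathbf g(\mathbf x,\mathbf y)\ge\mathbf 0\},\qquad V(\mathbf x)=\max_{\mathbf y\in Z(\mathbf x)}f(\mathbf x,\mathbf y),\qquad v=\inf_{\mathbf x\in X}V(\mathbf x).$$
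A **best response** to $\mathbf x$ is a point of $Z(\mathbf x)$ that attains $V(\mathbf x)$. A pair $(\mathbf x,\mathbf y)$ with $\mathbf y\in Z(\mathbf x)$ is an **$(\varepsilon,\delta)$-Stackelberg equilibrium** if
$$V(\mathbf x)-\delta\le f(\mathbf x,\mathbf y)\le v+\varepsilon .$$
When $\varepsilon=\delta=0$, we call it simply a Stackelberg equilibrium.

**Assumptions.** The standing hypotheses of [10] are as follows, with the same numbering.

**Assumption 2.1.**

- **1.** (Slater's condition) For each $\mathbf x\in X$, some $\mathbf y\in Y$ has $g_k(\mathbf x,\mathbf y)>0$ for all $k$.
- **2.** The gradients in $\mathbf x$ of $f,g_1,\dots,g_K$ are continuous.
- **3.a.** The game is convex-concave: $X$ and $Y$ are convex, and $f$ is convex in $\mathbf x$ and concave in $\mathbf y$.
- **3.b.** Each function $\mu g_k(\mathbf x,\mathbf y)$ is convex in $(\mu,\mathbf x)\in\mathbb R_+\times X$ and concave in $\mathbf y\in Y$.

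Part 1 implies that each $Z(\mathbf x)$ is non-empty, so best responses exist. We make no other use of Part 1, and no use of Part 2.

## 3 No-Regret Learning Dynamics

We treat the two settings in turn. All proofs appear in Appendix A.

### 3.1 Asymmetric Learning Setting

Suppose the outer player chooses $\mathbf x^{(1)},\dots,\mathbf x^{(T)}\in X$ and faces a best response in every round. Their **asymmetric regret** is $\frac1T\sum_tV(\mathbf x^{(t)})-v$. The main theorem converts a bound on this quantity into an equilibrium guarantee.

**Theorem 3.1** ([10], Theorem 3.1). *Suppose Assumption 2.1 holds and the asymmetric regret is at most $\varepsilon$. Then, for every best response $\mathbf y^*$ to $\bar{\mathbf x}$, the pair $(\bar{\mathbf x},\mathbf y^*)$ is an $(\varepsilon,0)$-Stackelberg equilibrium.*

The idea is that the inner player could have played $\mathbf y^*$ in every round. Jensen's inequality for $\mu g_k$ shows that this would have been feasible. Jensen's inequality for $f$ shows that it would have earned at least $V(\bar{\mathbf x})$ on average. Neither step uses concavity in $\mathbf y$ or convexity of $Y$.

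The next proposition is not needed for the theorem, but it explains why duality can be avoided.

**Proposition 3.2.** *Under Assumption 2.1, $\mathbf g(\mathbf x,\mathbf y)$ does not depend on $\mathbf x\in X$. Consequently, $V$ is continuous and convex, and the infimum $v$ is attained.*

This recovers the proposition that [10] imports from [7]. It also shows that Part 3.b is very restrictive. Excluding $\mu=0$ would change nothing, since convexity for $\mu>0$ extends to $\mu=0$ by continuity.

One might hope to require only that each $g_k$ be convex in $\mathbf x$ and concave in $\mathbf y$. Under that weaker hypothesis, however, Theorem 3.1 is false.

**Example 3.3.** Take the game in Example 3.2 of [10]: $X=Y=[-1,1]$, $f=x^2+y+1$, and $g=1-x-y$. It satisfies all of Assumption 2.1 except joint convexity in $(\mu,x)$. Here $V(x)=x^2+2-\max\{x,0\}$ and $v=7/4$. The plays $-1/4$ and $1/4$ have asymmetric regret $3/16$. Their average is $0$, and $V(0)-v=1/4>3/16$.

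### 3.2 Symmetric Learning Setting

Let $\mathcal L(\mathbf x,\mathbf y,\boldsymbol\lambda)=f(\mathbf x,\mathbf y)+\boldsymbol\lambda\cdot\mathbf g(\mathbf x,\mathbf y)$. As in [10], an oracle supplies
$$\boldsymbol\lambda^*\in\arg\min_{\boldsymbol\lambda\ge\mathbf 0}\ \min_{\mathbf x\in X}\max_{\mathbf y\in Y}\mathcal L(\mathbf x,\mathbf y,\boldsymbol\lambda),$$
and we write $L(\mathbf x,\mathbf y)=\mathcal L(\mathbf x,\mathbf y,\boldsymbol\lambda^*)$. Given plays $(\mathbf x^{(t)},\mathbf y^{(t)})\in X\times Y$, set
$$R_X(\mathbf x)=\frac1T\sum_t\big[L(\mathbf x^{(t)},\mathbf y^{(t)})-L(\mathbf x,\mathbf y^{(t)})\big],\qquad R_Y(\mathbf y)=\frac1T\sum_t\big[L(\mathbf x^{(t)},\mathbf y)-L(\mathbf x^{(t)},\mathbf y^{(t)})\big].$$
The players' **Lagrangian regrets** are $\max_XR_X$ and $\max_YR_Y$. The **saddle point residual** of a pair is
$$r(\mathbf x',\mathbf y')=\max_{\mathbf y\in Y}L(\mathbf x',\mathbf y)-\min_{\mathbf x\in X}L(\mathbf x,\mathbf y').$$

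**Theorem 3.4** ([10], Theorem 3.4). *Suppose Assumption 2.1 holds and both Lagrangian regrets are at most $\varepsilon$. Then $0\le r(\bar{\mathbf x},\bar{\mathbf y})\le2\varepsilon$.*

The proof in [10] passes through the stronger claim $\frac1T\sum_t r(\mathbf x^{(t)},\mathbf y^{(t)})\le2\varepsilon$, which can fail. Take $f=xy$ on $[-1,1]^2$ and $g\equiv1$, so that $\lambda^*=0$, and play each corner once. Both regrets are $0$, but each round has residual $2$. Keeping the comparison strategies fixed until the last step avoids this problem.

For completeness, we record what the residual bound says about Stackelberg equilibria. The role of strict concavity here was identified in [8, 10].

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, $\bar{\mathbf x}$ and any best response to it form a $(2\varepsilon,0)$-Stackelberg equilibrium. If, moreover, $f$ is strictly concave in $\mathbf y$ and the bound $\varepsilon$ tends to $0$ as $T\to\infty$, then every limit point of $(\bar{\mathbf x},\bar{\mathbf y})$ is a Stackelberg equilibrium.*

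In place of Part 3.b, our proofs of Theorem 3.4 and Corollary 3.5 need only that each $g_k$ is convex in $\mathbf x$ and concave in $\mathbf y$. They therefore also cover constraints that depend on $\mathbf x$. Strict concavity cannot simply be dropped from the second claim, as this variant of an example in [10] shows.

**Example 3.6.** Let $X=Y=[-1,1]$, $f=x^2+y$, and $g=-y$. Assumption 2.1 holds, and $\min_x\max_y\mathcal L=|1-\lambda|$. Thus $\lambda^*=1$ and $L=x^2$. Constant play of $(0,1)$ has zero regrets and zero residual, but is infeasible.

## 4 Fisher Markets

The main application in [10] is to Fisher markets. Budget constraints depend on prices, so by Proposition 3.2 these markets fall outside Assumption 2.1. Our asymmetric argument still applies, provided we rescale the best response before reusing it.

A **Fisher market** has a supply vector $\mathbf s\in\mathbb R^m_+$ and finitely many buyers. Buyer $i$ has a budget $b_i>0$ and a utility function $u_i:\mathbb R_+^m\to\mathbb R_+$. We assume that $u_i$ is continuous, not identically zero, and homogeneous of some degree $d_i>0$. This includes linear, Cobb-Douglas, and Leontief utilities.

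In the associated game [7, 10], the outer player sets prices $\mathbf p$, and the inner player chooses bundles $\mathbf y_i\in\mathbb R^m_+$ with $\mathbf p\cdot\mathbf y_i\le b_i$. The objective is
$$f(\mathbf p,\mathbf y)=\mathbf s\cdot\mathbf p+\sum_i b_i\log u_i(\mathbf y_i).$$
At strictly positive prices, the budget sets are compact, and a best response gives each buyer positive utility.

**Proposition 4.1.** *Any strictly positive price vectors $\mathbf p^{(1)},\dots,\mathbf p^{(T)}$ satisfy $V(\bar{\mathbf p})\le\frac1T\sum_tV(\mathbf p^{(t)})$. Hence, if their asymmetric regret is at most $\varepsilon$, then $\bar{\mathbf p}$ and any best response to it form an $(\varepsilon,0)$-Stackelberg equilibrium.*

This convexity is familiar from the dual of the Eisenberg-Gale program [2, 6]. We include it to show that the method extends beyond independent constraints.

## 5 Conclusion

We proved the asymmetric convergence theorem of Goktas, Zhao, and Greenwald by testing a single best response against every round of play. Under their assumptions, that response is always feasible, and in Fisher markets it becomes feasible after rescaling. The symmetric theorem follows from the classical addition of regrets. Example 3.3 shows that the asymmetric theorem needs some structure beyond convex-concavity, and it would be useful to identify further classes of dependent constraints under which a best response can be carried from round to round.

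## References

[1] S. Boyd and L. Vandenberghe. 2004. *Convex Optimization*. Cambridge University Press.

[2] Y. K. Cheung, R. Cole, and N. Devanur. 2013. Tatonnement beyond gross substitutes? Gradient descent to the rescue. In *STOC*.

[3] K. Fan, I. Glicksberg, and A. J. Hoffman. 1957. Systems of inequalities involving convex functions. *Proc. Amer. Math. Soc.* 8, 617–622.

[4] A. V. Fiacco and J. Kyparisis. 1986. Convexity and concavity properties of the optimal value function in parametric nonlinear programming. *J. Optim. Theory Appl.* 48, 95–126.

[5] Y. Freund and R. E. Schapire. 1996. Game theory, on-line prediction and boosting. In *COLT*.

[6] D. Goktas, E. Areyan Viqueira, and A. Greenwald. 2021. A consumer-theoretic characterization of Fisher market equilibria. arXiv:2107.08153.

[7] D. Goktas and A. Greenwald. 2021. Convex-concave min-max Stackelberg games. In *NeurIPS*. Revised version: arXiv:2110.05192.

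[8] D. Goktas and A. Greenwald. 2022. Gradient descent ascent in min-max Stackelberg games. arXiv:2208.09690.

[9] D. Goktas, A. Prakash, and A. Greenwald. 2023. Convex-concave zero-sum Markov Stackelberg games. In *NeurIPS*. arXiv:2401.12437.

[10] D. Goktas, J. Zhao, and A. Greenwald. 2022. Robust no-regret learning in min-max Stackelberg games. In *AAMAS*. arXiv:2203.14126.

[11] E. Hazan. 2006. Approximate convex optimization by online game playing. arXiv:cs/0610119.

[12] I. Tsaknakis, M. Hong, and S. Zhang. 2021. Minimax problems with coupled linear constraints: Computational complexity and duality. arXiv:2110.11210.

## A Omitted Proofs

The proofs of Theorems 3.1 and 3.4 use no other result in this paper.

**Proof of Theorem 3.1.** Fix $t\in[T]$ and $k\in[K]$. The point $(1,\bar{\mathbf x})$ is the average of $(T,\mathbf x^{(t)})$ and the $T-1$ points $(0,\mathbf x^{(s)})$ with $s\ne t$. Jensen's inequality for $(\mu,\mathbf x)\mapsto\mu g_k(\mathbf x,\mathbf y^*)$ therefore gives
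$$0\le g_k(\bar{\mathbf x},\mathbf y^*)\le\frac1T\cdot T\,g_k(\mathbf x^{(t)},\mathbf y^*)=g_k(\mathbf x^{(t)},\mathbf y^*).$$
So $\mathbf y^*\in Z(\mathbf x^{(t)})$ for every $t$. By Jensen's inequality for $f(\cdot,\mathbf y^*)$, this feasibility, and the regret bound,
$$V(\bar{\mathbf x})=f(\bar{\mathbf x},\mathbf y^*)\le\frac1T\sum_tf(\mathbf x^{(t)},\mathbf y^*)\le\frac1T\sum_tV(\mathbf x^{(t)})\le v+\varepsilon.\qquad\blacksquare$$

**Proof of Proposition 3.2.** Let $\mathbf x,\mathbf x'\in X$, $\mathbf y\in Y$, and $\theta\in(0,1)$. Since
$$\big(1,\ (1-\theta)\mathbf x+\theta\mathbf x'\big)=(1-\theta)\,(0,\mathbf x)+\theta\,(1/\theta,\mathbf x'),$$
Part 3.b gives $g_k((1-\theta)\mathbf x+\theta\mathbf x',\mathbf y)\le g_k(\mathbf x',\mathbf y)$. Letting $\theta\to0$ yields $g_k(\mathbf x,\mathbf y)\le g_k(\mathbf x',\mathbf y)$, and exchanging $\mathbf x$ and $\mathbf x'$ yields equality.

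Thus $Z(\mathbf x)$ is a fixed set $Z$, and $V=\max_{\mathbf y\in Z}f(\cdot,\mathbf y)$ is convex as a maximum of convex functions. It is continuous because $f$ is uniformly continuous and $|V(\mathbf x)-V(\mathbf x')|\le\max_{\mathbf y\in Z}|f(\mathbf x,\mathbf y)-f(\mathbf x',\mathbf y)|$. It therefore attains its infimum on the compact set $X$. $\blacksquare$

**Proof of Theorem 3.4.** By Part 3.a, and Part 3.b with $\mu=\lambda_k^*$, the function $L$ is convex in $\mathbf x$ and concave in $\mathbf y$. Hence, for every $(\mathbf x,\mathbf y)\in X\times Y$,
$$L(\bar{\mathbf x},\mathbf y)-L(\mathbf x,\bar{\mathbf y})\le\frac1T\sum_t\big[L(\mathbf x^{(t)},\mathbf y)-L(\mathbf x,\mathbf y^{(t)})\big]=R_X(\mathbf x)+R_Y(\mathbf y)\le2\varepsilon .$$
The left side has maximum $r(\bar{\mathbf x},\bar{\mathbf y})$, and it vanishes at $(\mathbf x,\mathbf y)=(\bar{\mathbf x},\bar{\mathbf y})$. $\blacksquare$

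**Proof of Corollary 3.5.** Let $w=\min_{\mathbf x}\max_{\mathbf y}L(\mathbf x,\mathbf y)$. We first show that $w\le v$, by the usual separation argument [3]. Fix $\mathbf x\in X$ and $c>V(\mathbf x)$, and let
$$C=\{(f(\mathbf x,\mathbf y)-c,\ \mathbf g(\mathbf x,\mathbf y)):\mathbf y\in Y\}-\mathbb R_+^{1+K}.$$
This set is closed by compactness of $Y$ and convex by concavity in $\mathbf y$. It misses the origin because $c>V(\mathbf x)$. So some linear functional $(a,\mathbf b)$ is negative throughout $C$. Since $C$ is closed under decreasing any coordinate, $(a,\mathbf b)\ge\mathbf 0$. In particular,
$$a\,(f(\mathbf x,\mathbf y)-c)+\mathbf b\cdot\mathbf g(\mathbf x,\mathbf y)<0\quad\text{for all }\mathbf y\in Y.$$
Taking $\mathbf y\in Z(\mathbf x)$ rules out $a=0$. The choice of $\boldsymbol\lambda^*$ now gives $w\le\max_{\mathbf y}\mathcal L(\mathbf x,\mathbf y,\mathbf b/a)\le c$. As $\mathbf x$ and $c>V(\mathbf x)$ were arbitrary, $w\le v$.

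Now take any $(\mathbf x',\mathbf y')\in X\times Y$, with residual $r$, and any best response $\mathbf y^*$ to $\mathbf x'$. Since $\boldsymbol\lambda^*\cdot\mathbf g(\mathbf x',\mathbf y^*)\ge0$,
$$v\le V(\mathbf x')\le L(\mathbf x',\mathbf y^*)\le\max_{\mathbf y}L(\mathbf x',\mathbf y)=\min_{\mathbf x}L(\mathbf x,\mathbf y')+r\le w+r\le v+r.\tag{1}$$
Applying (1) to $(\bar{\mathbf x},\bar{\mathbf y})$, where $r\le2\varepsilon$, proves the first claim.

For the second claim, the residual is continuous, so any limit point $(\mathbf x',\mathbf y')$ has $r=0$. Equality then holds throughout (1). Thus $V(\mathbf x')=v$, and $\mathbf y^*$ maximizes $L(\mathbf x',\cdot)$. So does $\mathbf y'$, because $\max_{\mathbf y}L(\mathbf x',\mathbf y)=\min_{\mathbf x}L(\mathbf x,\mathbf y')\le L(\mathbf x',\mathbf y')$. Strict concavity of $L(\mathbf x',\cdot)$ gives $\mathbf y'=\mathbf y^*$. $\blacksquare$

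**Proof of Proposition 4.1.** Let $\mathbf y^*$ be a best response to $\bar{\mathbf p}$. Each $\mathbf y_i^*$ is non-zero, since $u_i(\mathbf y_i^*)>0=u_i(\mathbf 0)$. Define
$$\mathbf y_i^{(t)}=\frac{\bar{\mathbf p}\cdot\mathbf y_i^*}{\mathbf p^{(t)}\cdot\mathbf y_i^*}\ \mathbf y_i^* .$$
At prices $\mathbf p^{(t)}$, this bundle costs $\bar{\mathbf p}\cdot\mathbf y_i^*\le b_i$, so it is feasible. By homogeneity of $u_i$ and concavity of the logarithm,
$$\frac1T\sum_t\log u_i(\mathbf y_i^{(t)})-\log u_i(\mathbf y_i^*)=d_i\Big[\log(\bar{\mathbf p}\cdot\mathbf y_i^*)-\frac1T\sum_t\log(\mathbf p^{(t)}\cdot\mathbf y_i^*)\Big]\ge0 .$$
Since $\mathbf s\cdot\mathbf p$ is linear in $\mathbf p$, it follows that
$$V(\bar{\mathbf p})=f(\bar{\mathbf p},\mathbf y^*)\le\frac1T\sum_tf(\mathbf p^{(t)},\mathbf y^{(t)})\le\frac1T\sum_tV(\mathbf p^{(t)}).$$
If the asymmetric regret is at most $\varepsilon$, the right side is at most $v+\varepsilon$. $\blacksquare$
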